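# The Capacity of Radon Basis Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

In compressive network analysis, a weighted network is modeled as a sparse combination of cliques, and the cliques are sought by an $\ell_1$ program called Radon basis pursuit. We determine how many random cliques this program can recover. Place cliques of size $k$, with arbitrary positive weights, at random on $n$ nodes, where $k\to\infty$ and $k=n^{o(1)}$. Let $d$ be the mean number of cliques covering a pair of nodes, and let $H(d)$ be the entropy of the Poisson distribution with mean $d$. We prove that exact recovery has a sharp threshold at
$$kH'(d)=2\log n .$$
For $k\gg\log n$ the capacity is therefore $n^2/(4k\log n)$ cliques. This is the Donoho–Tanner capacity of a Gaussian matrix of the same size, constant included. For smaller cliques the threshold departs from the Gaussian law. Below capacity, recovery is stable under bounded noise. Above it, a network with equal clique weights can be rebuilt from false cliques alone. The same law governs data on $j$-sets, for approximate recovery in general and for exact recovery when $k^{j-1}=O(\log n)$.

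## 1 Introduction

Jiang, Yao, Liu and Guibas (2011) proposed to treat the detection of overlapping communities as compressed sensing. Their dictionary has one column for each possible clique, and their decoder is basis pursuit. They showed that the restricted isometry property fails at a sparsity independent of the size of the network, and they gave recovery conditions in terms of clique overlaps. For pairwise data, large cliques and the full dictionary, these conditions require disjoint cliques, so they cover at most $n/k$ of them. Yet a network supplies $\binom n2$ measurements. This leaves the basic question of the framework open: *does the clique dictionary compress as well as the dictionaries of classical compressed sensing?*

The benchmark is due to Donoho and Tanner (2009). A Gaussian $M\times N$ matrix with $M\ll N$ recovers typical signals up to sparsity $M/(2\log(N/M))$, and no further. Many deterministic matrices show the Gaussian transition experimentally (Monajemi et al., 2013). Chen et al. (2027) prove it for a class of them, with random signs and with $M/N$ tending to a positive constant. The clique dictionary lies far outside this class. Its ratio $M/N$ is superpolynomially small, its coherence tends to one, and the clique weights are positive.

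Random hidden structures have also been studied with other decoders. Jagabathula and Shah (2011) recover functions with random support on permutations. Bresler, Guo and Polyanskiy (2024) and Bresler, Guo, Polyanskiy and Yao (2025) reconstruct random cliques of fixed size $k$ and unit weight. Their threshold for weighted projections occurs when a pair is covered $n^{-2/(k+1)}$ times on average. Göbel, Ruff and Schiller (2025) recover large cliques in unweighted random intersection graphs whose edge density is bounded away from one. These works do not locate the threshold of the convex program. Nor do they give recovery when each pair lies in a growing number of cliques.

In this paper we find the threshold of Radon basis pursuit and prove both sides of it. One formula covers all growing subpolynomial clique sizes. For small cliques it matches, to leading order in $1/k$, the exponent of Bresler et al. For large cliques it gives the Gaussian constant, and recovery succeeds although a typical pair lies in about $k/(4\log n)$ hidden cliques.

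Section 2 introduces the model. Section 3 states the results and explains the formula. Section 4 contains the proofs, and Section 5 discusses their limits.

## 2 Main Idea

Fix $j\ge2$ and let $V=\{1,\dots,n\}$. We call a $j$-subset of $V$ an *edge* and a $k$-subset a *clique*. Ordinary networks correspond to $j=2$. Put
$$M=\binom nj,\qquad N=\binom nk,\qquad m=\binom kj,\qquad L=\log n .$$
The Radon dictionary is the $M\times N$ matrix $A$ with $A_{e\tau}=1$ if $e\subset\tau$, and $A_{e\tau}=0$ otherwise. For $w\in\mathbb R^M$ and $S\subset V$ we write $w(S)=\sum_{e\subset S}w_e$.

The hidden family $T$ consists of $s$ independent uniformly random cliques, called its *members*. The signal $x_0$ is positive on $T$ and zero elsewhere. Its values are arbitrary and may depend on $T$. We write $A_T$ for the submatrix with columns in $T$, and $\operatorname{dist}(\tau,T)=\min_{\sigma\in T}|\tau\setminus\sigma|$.

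Let $D_e$ be the number of members containing $e$. Its mean is $d=sm/M$. With $P$ a Poisson variable of mean $d$, define
$$\Lambda=\Lambda(d)=\mathbb E\log\frac{1+P}{d},\qquad \gamma=\frac{m\,\Lambda(d)}{k\log n}.\tag{1}$$
Differentiating $H(d)=d-d\log d+\mathbb E\log P!$ shows that $\Lambda=H'$. The function $\Lambda$ is strictly decreasing, since $\Lambda'(d)=\mathbb E\log\frac{P+2}{P+1}-\frac1d<0$. Jensen's inequality gives $-\log(1-e^{-d})\le\Lambda\le\log(1+1/d)$, and Taylor expansion gives
$$\Lambda(d)=\log(1/d)+O(d)\quad(d\to0),\qquad \Lambda(d)\sim\frac1{2d}\quad(d\to\infty).\tag{2}$$
In particular $\Lambda\asymp\log(1+1/d)$ on $(0,\infty)$. We will show that success is decided by whether $\gamma$ exceeds one.

## 3 Radon Basis Pursuit

### 3.1 Mathematical Formulation

The two programs of Jiang et al. (2011) are
$$(\mathcal P_1)\ \ \min\|x\|_1\ \text{ s.t. } Ax=b,\qquad\quad(\mathcal P_{1,\delta})\ \ \min\|x\|_1\ \text{ s.t. }\|Ax-b\|_\infty\le\delta .$$
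In $\mathcal P_1$ we take $b=Ax_0$. Summing the rows of $A$ shows that every feasible $x$ has $\sum_\tau x_\tau=\|x_0\|_1$. Hence *the solutions of $\mathcal P_1$ are exactly its nonnegative feasible points.*

**Theorem 1.** *Fix $j\ge2$. Suppose that $k\to\infty$, $k=n^{o(1)}$ and $\gamma\to\gamma_0\in(0,\infty)$. With probability tending to one, the following hold simultaneously for all positive weights $x_0$ on $T$.*

1. *If $\gamma_0<1$, then $x_0$ is not the unique solution of $\mathcal P_1$. If the weights are equal, some solution uses only cliques that share at most one edge with each member of $T$.*
2. *If $\gamma_0>1$, every solution $\hat x$ of $\mathcal P_1$ satisfies*
$$\sum_\tau\hat x_\tau\operatorname{dist}(\tau,T)\le C\sqrt k\,\|\hat x\|_1,\qquad C=C(j,\gamma_0).$$
3. *If $\gamma_0>1$, and either $j=2$ or $k^{j-1}=O(\log n)$, then $x_0$ is the unique solution of $\mathcal P_1$. Moreover, whenever $b=Ax_0+z$ with $\|z\|_\infty\le\delta$, every solution $\hat x$ of $\mathcal P_{1,\delta}$ satisfies $\|\hat x-x_0\|_1\le\sqrt k\,M\delta$.*

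For networks this determines the capacity.

**Corollary 2.** *Let $j=2$, $k\to\infty$ and $k=n^{o(1)}$. The probability that $x_0$ is the unique solution of $\mathcal P_1$ tends to one if $\liminf\gamma>1$, and to zero if $\limsup\gamma<1$. In particular, for every fixed $\epsilon>0$:*

| Clique size | Recovery succeeds for | Recovery fails for |
|---|---|---|
| $k/\log n\to\infty$ | $s\le(1-\epsilon)\dfrac{n^2}{4k\log n}$ | $s\ge(1+\epsilon)\dfrac{n^2}{4k\log n}$ |
| $k/\log n\to a\in(0,\infty)$ | $s\le(1-\epsilon)\Lambda^{-1}(2/a)\dfrac{n^2}{k^2}$ | $s\ge(1+\epsilon)\Lambda^{-1}(2/a)\dfrac{n^2}{k^2}$ |
| $k/\log n\to0$ | $s\le k^{-2}n^{2-(2+\epsilon)/k}$ | $s\ge k^{-2}n^{2-(2-\epsilon)/k}$ |

*Proof.* Uniqueness fails exactly when some nonzero $h\in\ker A$ is nonnegative outside $T$. This property persists when $T$ is enlarged. We may therefore add or remove members until $\gamma$ converges to a finite positive limit on the appropriate side of one, and then apply Theorem 1. The table follows from (1) and (2). ∎

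The threshold in the first row is $(1+o(1))M/(2\log(N/M))$, the Gaussian value.

### 3.2 Intuition

This subsection is heuristic. An edge of a typical clique has multiplicity distributed like $P$, while an edge of a member has multiplicity distributed like $1+P$. The log-likelihood ratio between these laws is $\log(D_e/d)$. Use it as the weight of $e$.

A member then has total weight about $m\Lambda$. For an unrelated clique, the exponential of the total weight has mean about one. So the best of the $N$ unrelated cliques has weight about $\log N\sim k\log n$. The comparison of these two numbers is (1).

The same comparison is the information limit for locating *one* community against independent noise (Hajek, Wu and Xu, 2017). Theorem 1 says that basis pursuit reaches this limit for all members at once, each of them serving as noise for the others.

To make this a proof, we turn the likelihood ratio into an exact dual certificate when $\gamma_0>1$. When $\gamma_0<1$, we turn its exponential into an exact competing solution.

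### 3.3 Connection with the Correlation Polytope

The correlation polytope is the convex hull of the matrices $1_S1_S^*$, $S\subset V$. The valid inequality $(|S|-k)^2\ge0$ defines a face that is affinely isomorphic to the convex hull of the columns of $A$ for $j=2$. Corollary 2 thus gives the threshold for random vertices with $|S|=k$ to span a simplicial face of the correlation polytope. The faces obtained have $n^{2-o(1)}$ vertices. For comparison, Tropp (2018) and Luh (2026) study random simplicial faces of the isomorphic cut polytope that are certified by its semidefinite relaxation. Such faces have $O(\sqrt n)$ vertices.

## 4 Mathematical Theory

### 4.1 Preliminaries

We assume the hypotheses of Theorem 1 throughout. Positive constants $c,C$ may change from line to line. They may depend on $j$, $\gamma_0$ and parameters already fixed. From (1) and (2),
$$k^{j-1}\Lambda\asymp L,\qquad \Lambda=o(L),\qquad d\le Ck^{j-1}/L,\qquad s=n^{j+o(1)},\tag{3}$$
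and each of $d$, $1/d$, $1/\Lambda$ is at most $n^{o(1)}$.

We work in the Poisson model, where the cliques occur in $T$ with independent Poisson multiplicities of mean $s/N$. An event holds *with very high probability* (w.v.h.p.) if it fails with probability $O(n^{-j})$. Since $\mathbb P(|T|=s)\ge n^{-j/2-o(1)}$, such events have probability tending to one in the original model.

We also use the Mecke formula (Last and Penrose, 2017, Theorem 4.4). It says that the expected sum of a function over $q$-tuples of distinct members equals $(s/N)^q$ times the sum, over all $q$-tuples of cliques, of its expectation when those cliques are added to $T$. We call the added cliques *planted*.

For $e\subset S\subset V$, let $D_e^S$ count the unplanted members $\sigma$ with $\sigma\cap S=e$. Define the *excess* of $S$ by
$$\operatorname{ex}(S)=\sum_{\sigma\text{ unplanted}}(|\sigma\cap S|-j)_+ .$$

**Lemma 3.** *Let $|S|=O(k)$.*

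*(a) The $D^S_e$ are independent Poisson variables with a common mean $d_S\in[d(1-|S|k/n),d]$. They are independent of $\operatorname{ex}(S)$, and $\mathbb P(\operatorname{ex}(S)\ge t)\le2n^{-t/2}$.*

*(b) The unplanted members with $j<|\sigma\cap S|\le t$ contribute at most $(j+1)t^{j-1}\operatorname{ex}(S)$ to $\sum_{e\subset S}D_e$. All those with $|\sigma\cap S|>j$ contribute at most $C\operatorname{ex}(S)^j$.*

*(c) W.v.h.p., every set $S$ of at most $k$ nodes has $\operatorname{ex}(S)\le4|S|$, any two members share at most $3j$ nodes, and $\max_eD_e\le\bar D:=2d+L^2$.*

*Proof.* The variables in (a) depend on disjoint families of cliques. A given set of $j+a$ nodes lies in at most $d(k/n)^a$ members on average. This gives the bounds on $d_S$, and also
$$\log\mathbb E\,n^{\operatorname{ex}(S)/2}\le d|S|^j\sum_{a\ge1}\big(|S|k/\sqrt n\big)^a=o(1).$$
Markov's inequality completes (a).

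Part (b) follows from $\binom tj\le(j+1)t^{j-1}(t-j)$ for $t>j$, together with $|\sigma\cap S|\le j+\operatorname{ex}(S)$.

The three failure probabilities in (c) are at most $\sum_{\ell>j}2n^{\ell-2\ell}$, $s^2(k^2/n)^{3j+1}$ and $Me^{-L^2}$, respectively. ∎

Both halves of the proof use a smoothed likelihood ratio. For a constant $\eta\in(0,1]$, to be chosen later, put
$$f(y)=\log\frac{\eta+y/d}{1+\eta}\quad(y=0,1,2,\dots),\qquad\theta=\mathbb Ef(1+P).$$

**Lemma 4.** *Let $P'$ be Poisson with mean in $[d(1-n^{-1/2}),d]$.*

*(a) We have $f\ge-C$, $\ \log(y/d)\le(1+\eta)f(y)$ and $0\le f(y+1)-f(y)\le C\Lambda$.*

*(b) $\Lambda/(1+\eta)\le\theta\le\Lambda$.*

*(c) $\mathbb Ee^{f(P')}\le1$. For each fixed $\lambda_0$, we have $\log\mathbb Ee^{\lambda f(P')}\le C_{\lambda_0}\Lambda$ whenever $|\lambda|\le\lambda_0$.*

*(d) For $|\lambda|\le1$, $\ \log\mathbb Ee^{\lambda(f(1+P')-\theta)}\le C\lambda^2\Lambda+Cn^{-1/2}$.*

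*Proof.* The first bound in (a) is immediate, and the second is concavity of the logarithm. The increments of $f$ are at most $\ell=\log(1+1/(\eta d))\le C\Lambda$.

The lower bound in (b) follows from (a). For the upper bound, Jensen's inequality gives
$$\theta-\Lambda\le\log\mathbb E\Big[\frac{d\,e^{f(1+P)}}{1+P}\Big]=\log\mathbb E\big[e^{f(P)}1_{P\ge1}\big]\le0 .$$

Let $g$ be $f$ or $f(1+\cdot)$, and let $P''$ be an independent copy of $P'$. Symmetrization gives
$$\log\mathbb Ee^{\lambda(g(P')-\mathbb Eg(P'))}\le\log\mathbb E\cosh\big(\lambda\ell(P'-P'')\big)\le2d(\cosh\lambda\ell-1).\tag{4}$$
For $|\lambda|\le1$, the right side is at most $2\lambda^2d(\cosh\ell-1)=\lambda^2/(\eta(1+\eta d))\le C\lambda^2\Lambda$. Also $0\le\theta-\mathbb Ef(1+P')\le\ell dn^{-1/2}\le Cn^{-1/2}$. This proves (d).

The first claim of (c) is immediate. For $d\ge1$ the second follows from (4), since $\ell\le C/d$ and $|\mathbb Ef(P')|\le C\Lambda$. For $d\le1$ it follows from $\eta/2\le e^{f(y)}\le(1+y)/d$ and $\Lambda\ge c(1+\log(1/d))$. ∎

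If $\pi_e$ is the number of planted cliques containing $e$, Lemmas 3(b) and 4(a) give
$$\sum_{e\subset S}\big|f(D_e)-f(\pi_e+D_e^S)\big|\le C\Lambda\operatorname{ex}(S)^j .\tag{5}$$

### 4.2 Failure of Recovery

Let $\gamma_0<1$, and fix $\eta,\epsilon>0$ with $(1+\eta)\gamma_0<1-4\epsilon$. We will write the vector $D=(D_e)$ as a nonnegative combination of false cliques. This is a fractional clique decomposition. For fixed clique sizes in binomial random hypergraphs, such decompositions were obtained by Joos and Smith (2026) and Tran (2026). Here the cliques grow and the edge multiplicities are dependent.

We first use sets of size $k+j$. Put $\mu=\binom{k+j}j\sim m$. Call a $(k+j)$-set $Q$ *good* if

- (G1) every member meets $Q$ in at most $j$ nodes;
- (G2) $1\le D_g\le\bar D$ for every edge $g\subset Q$;
- (G3) $\prod_{g\subset S}(D_g/d)\le n^{(1-3\epsilon)(|S|-j)}$ for every $S\subset Q$ with $|S|>j$.

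For an edge $e\subset Q$, put
$$\nu(Q)=1_{\{Q\text{ good}\}}\prod_{g\subset Q}\frac{D_g}d,\qquad\nu_e(Q)=1_{\{Q\text{ good}\}}\prod_{g\subset Q,\ g\ne e}\frac{D_g}d .$$
Let $Y_e$ be the average of $\nu_e(Q)$ over all $(k+j)$-sets $Q\supset e$.

**Lemma 5.** *W.v.h.p., $|Y_e-1|\le n^{-c}$ for every edge with $D_e\ge1$.*

*Proof.* Fix $e$ and condition on the members containing it, assuming $1\le D_e\le\bar D$. These members cover a set $X_0$ of at most $n^{o(1)}$ nodes. All expectations below are conditional. For $U\subset V\setminus e$ with $|U|\ge n^{1-\epsilon}$, let $Y(U)$ be the average of $\nu_e(e\cup R)$ over the $k$-subsets $R$ of $U$. Thus $Y_e=Y(V\setminus e)$.

*The mean.* We claim that
$$\mathbb EY(U)\ge1-n^{-c}.\tag{6}$$
All but a fraction $n^{-1+\epsilon+o(1)}$ of the sets $R$ avoid $X_0$. Fix such an $R$ and put $Q=e\cup R$. Condition (G1) holds with probability at least $1-2n^{-1/2}$, independently of the $D_g^Q$, and it implies $D_g=D_g^Q$.

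Apply the identity $\mathbb E[P'h(P')]=\mathbb EP'\cdot\mathbb Eh(1+P')$ to each $g\ne e$. Since $(d_Q/d)^{\mu-1}\ge1-n^{-1+o(1)}$, it suffices to verify (G2) and (G3), with probability $1-n^{-c}$, when $D_g=1+D_g^Q$ for all $g\ne e$. For (G2) this is a Poisson tail bound.

For (G3), let $|S|=j+t$. The ratio $\binom{j+t}j/t$ is nondecreasing in $t\ge1$, so $S$ has at most $t\mu/k$ edges. By Lemma 4(a),(b),
$$\sum_{g\subset S}\log\frac{D_g}d\le\log\frac{\bar D}d+(1-4\epsilon)tL+(1+\eta)\sum_{g\subset S,\ g\ne e}\big(f(1+D_g^Q)-\theta\big).$$
The first term is $o(L)$. A violation of (G3) therefore makes the last sum at least $\epsilon tL/3$. By Lemma 4(d), this has probability at most $\exp(C\lambda^2tL-\lambda\epsilon tL/3+o(1))$, which is at most $n^{-ct}$ for a small constant $\lambda$. There are at most $(k+j)^{j+t}=n^{o(t)}$ such sets $S$. Summing over $t$ proves (6).

*Higher moments.* We follow the moment method of Janson, Oleszkiewicz and Ruciński (2004). For integers $1\le p\le n^\epsilon$ we claim that
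$$\mathbb EY(U)^p\le\big(1+pn^{-2\epsilon+o(1)}\big)^p.\tag{7}$$
Fix $(k+j)$-sets $Q_1,\dots,Q_a\supset e$, with $0\le a<p$. Reveal the multiplicity of every clique containing $e$ or an edge of one of these sets. This determines $\prod_i\nu_e(Q_i)$. If the product is nonzero, (G2) shows that the revealed members cover a set $X\supset e$ of at most $pn^{o(1)}$ nodes.

Consider another $Q\supset e$, and put $S=Q\cap X$ and $t=|S|-j$. If $Q$ is good and $t\ge1$, the edges in $S$ other than $e$ contribute a factor at most $dn^{(1-3\epsilon)t}$ to $\nu_e(Q)$. If $t=0$ they contribute one. No revealed member contains any of the other edges $g$ of $Q$. For these edges $D_g=D^Q_g$ when $Q$ is good, and the $D_g^Q$ are conditionally independent with means at most $d$.

The fraction of sets $R\subset U$ that have at least $t$ nodes in $X$ is at most $(k|X|/|U|)^t$. Hence the conditional mean of $Y(U)$ is at most
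$$1+d\sum_{t\ge1}\big(n^{1-3\epsilon}k|X|/|U|\big)^t\le1+pn^{-2\epsilon+o(1)}.$$
Induction on $a$ proves (7). Taking $p=\lfloor n^\epsilon\rfloor$ gives
$$\mathbb P\big(Y_e>1+n^{-\epsilon/2}\big)\le\exp(-n^{\epsilon/2}/3).$$

*The lower tail.* We use the averaging argument of Hoeffding (1963). Let $U_1,\dots,U_r$ be disjoint subsets of $V\setminus e$ of size $\lceil n^{1-\epsilon}\rceil$, where $r=\lfloor n^\epsilon/2\rfloor$. The average of $r^{-1}\sum_aY(U_a)$ over all such choices is $Y_e$.

Under our conditioning, $Y(U_a)$ depends only on the multiplicities of cliques meeting $U_a$. Each clique meets at most $k$ of these sets. Finner's inequality (1992) states that $\mathbb E\prod_aF_a\le\prod_a(\mathbb EF_a^k)^{1/k}$ for nonnegative functions of independent variables, provided each variable enters at most $k$ of the functions. By (7), $\mathbb EY(U_a)^2\le2$. Combining Jensen's inequality, Finner's inequality, (6), and $e^{-y}\le1-y+y^2/2$, we obtain for $\lambda>0$
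$$\mathbb Ee^{-\lambda rY_e/k}\le\exp\Big(\frac rk\big(-\lambda(1-n^{-c})+\lambda^2\big)\Big).$$
Thus $\mathbb P(Y_e<1-n^{-c}-2\lambda)\le e^{-\lambda^2r/k}$. Take $\lambda=n^{-\epsilon/4}$. A union bound over $e$, with Lemma 3(c), finishes the proof. ∎

*Proof of Theorem 1(1).* We remove the remaining error inside each good set. This is a form of the edge gadgets of Barber et al. (2017).

Index the $k$-subsets of $Q$ by their complements in $Q$. The inclusion matrix $B$ of edges versus cliques in $Q$ then becomes the adjacency matrix of a Kneser graph. Its eigenvalues are $(-1)^i\binom{k-i}{j-i}$ for $0\le i\le j$ (Godsil and Royle, 2001, Section 9.4). Hence $\|B^{-1}\|_2\le1$, and also $B\mathbf 1=m\mathbf 1$.

For good $Q$, put $y^Q=B^{-1}(1/Y_e)_{e\subset Q}$. By Lemma 5,
$$\|y^Q-m^{-1}\mathbf 1\|_\infty\le2\sqrt\mu\,n^{-c}<1/m ,$$
so $y^Q$ is nonnegative. Extend it by zero, and set
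$$y=d\binom{n-j}k^{-1}\sum_{Q\text{ good}}\nu(Q)\,y^Q .$$
Since $\sum_{Q\supset e}\nu(Q)=\binom{n-j}k(D_e/d)Y_e$, we have $Ay=D$, including on edges with $D_e=0$. By Lemma 3(c) the members are distinct, so $D=A1_T$. By (G1), each clique used by $y$ shares at most one edge with each member.

This proves the assertion for equal weights. For general positive weights, $x_0+t(y-1_T)$ is a second solution when $t>0$ is small. ∎

### 4.3 Approximate Recovery

Now let $\gamma_0>1$, and fix $\eta$ with $1+\eta<\gamma_0$. By Lemma 4(b), $\kappa:=m\theta/(kL)$ is bounded and exceeds one by a positive constant. The aim of this subsection is the following certificate.

**Proposition 6.** *W.v.h.p. there is $w^1\in\mathbb R^M$ with $\|w^1\|_\infty=o(L)$ such that*

*(a) $|w^1(\sigma)-m\theta|\le C\sqrt k\,L$ for every $\sigma\in T$;*

*(b) every clique $\tau$ satisfies either $w^1(\tau)\le m\theta-ckL$, or $w^1(\tau)\le w^1(\sigma)-|\tau\setminus\sigma|L/8$ for some $\sigma\in T$.*

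We start from $w^0_e=f(D_e)$. Cliques close to a member need separate treatment. For $u\in V$ and $\sigma\in T$, the *star* $\operatorname{st}(u,\sigma)$ consists of the edges $e\ni u$ with $e\setminus\{u\}\subset\sigma$. Write $w(u,\sigma)$ for the sum of $w$ over this star. If $u\in\sigma$, the star has $m_1=\binom{k-1}{j-1}$ edges. Otherwise it has $\binom k{j-1}\sim m_1$ edges. Put $\theta_1=m_1\theta=j\kappa L\ge2L$.

For a clique $\tau$ with $|\tau\setminus\sigma|=t$, define $\rho_{\sigma\tau}\in\mathbb R^M$ by the identity
$$w(\tau)-w(\sigma)=\sum_{u\in\tau\setminus\sigma}w(u,\sigma)-\sum_{v\in\sigma\setminus\tau}w(v,\sigma)+\langle\rho_{\sigma\tau},w\rangle .\tag{8}$$
Its entries are bounded by $j$ in absolute value. It is supported on the edges of $\sigma\cup\tau$ having at least two nodes in $\sigma\triangle\tau$. There are at most $Ct^2k^{j-2}$ such edges.

**Lemma 7.** *Each of the following holds w.v.h.p.*

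*(a) For all $\sigma\in T$, $S\subset\sigma$ and $u\in V$,*
$$|w^0(\sigma)-m\theta|\le C\sqrt k\,L,\qquad w^0(S)\le\binom{|S|}j\theta+o(kL),\qquad|w^0(u,\sigma)|\le CL .$$

*(b) For a sufficiently small constant $\beta>0$, we have $|\langle\rho_{\sigma\tau},w^0\rangle|\le tL/20$ whenever $\sigma\in T$ and $t=|\tau\setminus\sigma|\le\beta k$.*

*(c) For any fixed $\beta\in(0,1)$, we have $w^0(\tau)\le m\theta-c_\beta kL$ whenever $\operatorname{dist}(\tau,T)\ge\beta k$, where $c_\beta>0$.*

*Proof.* (a) Plant $\sigma$. By Lemma 3(a), the excesses of $\sigma$ and of all the sets $\sigma\cup\{u\}$ are bounded by a constant, except with probability $O(n^{-2j-1})$. By (5), replacing multiplicities by the corresponding independent Poisson variables then costs $O(\Lambda)$.

For $0<\lambda\le1$, Lemma 4(d) gives
$$\mathbb P\Big(\Big|\sum_{e\subset S}\big(f(1+D_e^\sigma)-\theta\big)\Big|>y\Big)\le3\exp(C\lambda^2kL-\lambda y).$$
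For the first assertion, take $\lambda=k^{-1/2}$ and let $y$ be a large multiple of $\sqrt kL$. For the second, take $\lambda=\sqrt{(k+L)/(kL)}$ and let $y$ be a large multiple of $\sqrt{kL(k+L)}=o(kL)$. This allows a union bound over the $2^k$ subsets.

For the third, the planted clique changes the star sum by at most $Cm_1\Lambda=O(L)$. The rest is bounded by Lemma 4(c) with $\lambda=\pm1$. In all cases, large enough constants allow the union bound over members and nodes.

(b) The expected number of pairs $(\sigma,\tau)$ with a given $t\ge1$ is at most $s(kn)^t\le n^{(j+2)t}$. Plant $\sigma$ and put $S=\sigma\cup\tau$. Except with probability $2n^{-(2j+4)t}$, we have $\operatorname{ex}(S)\le Ct$. Then (5) and (3) show that $\langle\rho_{\sigma\tau},w^0\rangle$ differs from $Z=\sum_e(\rho_{\sigma\tau})_ef(D_e^S)$ by at most
$$C\Lambda t^2k^{j-2}\le C\beta tL .$$
By Lemma 4(c), for any fixed $\lambda>0$,
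$$\mathbb P(|Z|>tL/40)\le2\exp\big(C_\lambda\beta tL-\lambda tL/40\big).$$
Take $\lambda=40(2j+5)$, and then take $\beta$ small. The last probability is at most $2n^{-(2j+4)t}$, and the difference above is at most $tL/40$. Sum over $t$.

(c) Fix a small constant $\alpha>0$. Given a clique $\tau$ and distinct members $\sigma_1,\dots,\sigma_q$, let $F$ be the set of edges of $\tau$ contained in none of them. Put $r=|\tau\setminus\bigcup_a\sigma_a|$. For given $\sigma_1,\dots,\sigma_q$, at most $2^{qk}n^r$ cliques have a given value of $r$. Hence the Mecke formula and Lemma 4(c) give
$$\mathbb E\sum_{\sigma_1,\dots,\sigma_q}\ \sum_\tau n^{-r}\exp\Big(\sum_{e\in F}f(D_e^\tau)\Big)\le s^q2^{qk}(k+1).$$
For bounded $q$, the right side is $e^{o(kL)}$. By Markov's inequality, w.v.h.p. all choices with $0\le q\le5/\alpha$ satisfy
$$\sum_{e\in F}f(D_e^\tau)\le rL+o(kL).\tag{9}$$

Now suppose $\operatorname{dist}(\tau,T)\ge\beta k$. Let $\sigma_1,\dots,\sigma_q$ be all the members meeting $\tau$ in at least $\alpha k$ nodes. Since $\operatorname{ex}(\tau)\le4k$, we have $q\le5/\alpha$. Put $\xi_a=|\sigma_a\cap\tau|/k\le1-\beta$ and $\xi=\sum_a\xi_a$. Members have bounded pairwise intersections, so $r=(1-\xi)k+O(1)$.

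By Lemmas 3(b) and 4(a), replacing $D_e^\tau$ by $D_e$ in (9) adds at most $C\alpha kL$. Only $O(1)$ edges lie in two of the $\sigma_a$, and $f\ge-C$. So by part (a), the edges of $\tau$ outside $F$ contribute at most $m\theta\sum_a\xi_a^j+o(kL)$. Altogether,
$$\frac{w^0(\tau)}{kL}\le\kappa(1-\beta)\xi+(1-\xi)+C\alpha+o(1)\le\max\{1,\kappa(1-\beta)\}+C\alpha+o(1).$$
For small $\alpha$, this is less than $\kappa$ by a positive constant. ∎

By (8), it remains to separate the stars centered inside a member from those centered outside it. The vector $w^0$ need not do this everywhere. Call $(u,\sigma)$, with $\sigma\in T$,

- a *high defect* if $u\notin\sigma$ and $w^0(u,\sigma)>\frac34\theta_1$;
- a *low defect* if $u\in\sigma$ and $w^0(u,\sigma)<\frac78\theta_1$.

A defect *touches* $S$ if its star has an edge inside $S$. We show that defects are scattered enough to be repaired separately.

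**Lemma 8.** *There is a constant $K$ with the following properties. W.v.h.p., at most $K$ defects touch any set $\sigma\cup\{u\}$ with $\sigma\in T$. For each fixed $\ell\ge j$, w.v.h.p. at most $K\ell$ defects touch any $\ell$-set.*

*Proof.* By Lemma 3(c), we need only consider members that pairwise share at most $3j$ nodes. Two distinct stars then share $O(k^{j-2})$ edges. Also, $\operatorname{st}(u,\sigma)$ has only $O(1)$ edges in any member other than $\sigma$.

Fix a set $S$ of at most $k+1$ nodes, possibly containing one planted clique, and fix an integer $q$. We show that $q$ defects touch $S$ with probability at most $n^{-cq+o(1)}$, where $c$ does not depend on $q$. Union bounds over the pairs $(\sigma,u)$ and over the $\ell$-sets then give the lemma.

List the defects as $(u_a,\sigma_a)$, and suppose that $h$ of them are high. There are $n^{o(1)}$ choices for the nodes $u_a\in S$, the types, and the pattern of coincidences among the cliques. A member carrying a low defect meets $S$ in at least $j$ nodes, and the expected number of such members is at most $n^{o(1)}$. A member carrying a high defect meets $S$ in at least $j-1$ nodes, and the expected number of these is at most $n^{1+o(1)}$. Thus planting all the $\sigma_a$ costs a factor at most $n^{h+o(1)}$ in the Mecke formula.

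After planting, put $S'=S\cup\bigcup_a\sigma_a$. If all the listed pairs are defects, then for $\lambda\in(0,1)$ the quantity
$$\Xi=\sum_{a\text{ high}}\Big(w^0(u_a,\sigma_a)-\tfrac34\theta_1\Big)+\lambda\sum_{a\text{ low}}\Big(\tfrac78\theta_1-w^0(u_a,\sigma_a)\Big)$$
is positive. Except with probability $2n^{-2q}$, we have $\operatorname{ex}(S')<4q$. By (5), we may then replace $D_e$ by $\pi_e+D_e^{S'}$ at a cost of $O(\Lambda)=o(L)$. The exponential moment of the resulting quantity factors over edges.

Only $O(k^{j-2})$ edges of each star lie in another listed star or in another planted clique. By Lemma 4(a),(c), they contribute a factor $e^{O(k^{j-2}\Lambda)}=n^{o(1)}$. Every other edge of a high star has $\pi_e=0$ and contributes a factor at most one. So each high star contributes at most $e^{-3\theta_1/4}\le n^{-3/2}$.

The remaining edges of a low star have $\pi_e=1$. By Lemma 4(d), each low star contributes at most $\exp(-\lambda\theta_1/8+C\lambda^2L+o(L))$. This is at most $n^{-c}$ for a small $\lambda$ independent of $q$.

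The total probability is therefore at most
$$n^{h+o(1)}\big(n^{-3h/2-c(q-h)}+n^{-2q}\big)\le n^{-\min(c,1/2)q+o(1)}.\qquad∎$$

*Proof of Proposition 6.* For a constant $K_1$, define $w^1=w^0+\Delta$, where
$$\Delta=K_1\theta\Big(\sum_{\text{low defects}}1_{\operatorname{st}(u,\sigma)}-\sum_{\text{high defects}}1_{\operatorname{st}(u,\sigma)}\Big).$$
Lemma 8 with $\ell=j$ gives $\|\Delta\|_\infty\le C\Lambda$. Since $\|w^0\|_\infty\le C+\log(1+\bar D/d)$, we have $\|w^1\|_\infty=o(L)$. At most $K$ defects touch a member $\sigma$, so $|\Delta(\sigma)|\le CL$. With Lemma 7(a), this proves (a).

*Cliques near a member.* The repairs of other defects change any star sum by at most $O(k^{j-2}\Lambda)=o(L)$. By Lemma 7(a), a large enough $K_1$ therefore gives, for every member $\sigma$,
$$w^1(v,\sigma)\ge\tfrac78\theta_1-o(L)\quad(v\in\sigma),\qquad w^1(u,\sigma)\le\tfrac34\theta_1+o(L)\quad(u\notin\sigma).$$
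If $t=|\tau\setminus\sigma|\le\beta k$, then (8), Lemma 7(b) and $\|\Delta\|_\infty\le C\Lambda$ give
$$w^1(\tau)-w^1(\sigma)\le\big(-\tfrac14+\tfrac1{20}+C\beta+o(1)\big)tL .$$
Fix $\beta$ so small that this is at most $-tL/8$.

*Cliques far from all members.* Let $I(S)$ count the pairs consisting of a low defect and an edge of its star inside $S$. Then $\Delta(\tau)\le K_1\theta I(\tau)$.

Let $|S|=\ell$. A low defect $(v,\sigma)$ touching $S$ contributes $\binom{|\sigma\cap S|-1}{j-1}$ to $I(S)$. This equals one if $|\sigma\cap S|=j$, and is at most $j\ell^{j-2}(|\sigma\cap S|-j)$ otherwise. Each member carries at most $K$ low defects. Hence
$$I(S)\le K\ell+Kj\ell^{j-2}\operatorname{ex}(S)\le C\ell^{j-1},$$
with $C$ independent of $\ell$. Averaging over the $\ell$-subsets of $\tau$ gives $I(\tau)\le Cm/\ell$, and so $\Delta(\tau)\le CkL/\ell$.

Choose the constant $\ell$ with $C/\ell\le c_\beta/2$. Lemma 7(c) now gives the first alternative in (b) whenever $\operatorname{dist}(\tau,T)\ge\beta k$. ∎

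*Proof of Theorem 1(2).* By Proposition 6, every clique satisfies
$$w^1(\tau)\le m\theta+C\sqrt kL-cL\operatorname{dist}(\tau,T).$$
A solution $\hat x$ is nonnegative, has $\|\hat x\|_1=\|x_0\|_1$, and satisfies
$$\sum_\tau\hat x_\tau w^1(\tau)=\langle w^1,Ax_0\rangle\ge(m\theta-C\sqrt kL)\|x_0\|_1 .$$
The two inequalities give the claim. ∎

### 4.4 Exact and Stable Recovery

An exact certificate must take the same value on all members. Correcting an inexact certificate is a familiar step in compressed sensing (Candès and Plan, 2011). Here the correction must be $o(\Lambda)$ on every edge, so that it respects all $N$ constraints at once. We obtain it from a lower bound in $\ell_1$.

Under the hypotheses of Theorem 1(3), we may pass to subsequences and assume that either $d$ is bounded, or $j=2$ and $d\to\infty$. In both cases $1+d=o(k)$, by (3).

**Lemma 9.** *In either case, w.v.h.p.,*
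$$\|A_Tx\|_1\ge\frac{cm}{\sqrt{1+d}}\,\|x\|_1\qquad\text{for all }x\in\mathbb R^T .$$

*Proof.* *Bounded $d$.* Here $\Lambda\ge c$, and $1-e^{-d}\le e^{-c_0\Lambda}$ for a constant $c_0>0$. Plant $\sigma$. For a small constant $\alpha$, the probability that at most $\alpha m$ of its edges have $D_e^\sigma=0$ is at most
$$\binom m{\lfloor\alpha m\rfloor}e^{-c_0(1-\alpha)m\Lambda}\le n^{-ck}.$$
As in Lemma 7(a), the excess of each member with respect to the others is bounded. So w.v.h.p. every member has at least $\alpha m/2$ edges that lie in no other member. Summing over these edges proves the bound.

*The case $j=2$ and $d\to\infty$.* Now $L=o(k)$. Put $p=(k-1)/(n-1)$. The number $q$ of members through a node $u$ is Poisson with mean $d/p$, and w.v.h.p. it is at most $2d/p\le n$ for every $u$. Given $q$, deleting $u$ from these members leaves independent uniform $(k-1)$-subsets of $V\setminus\{u\}$. Let $a_1,\dots,a_q$ be their indicator vectors. We prove that, with probability $1-O(n^{-3})$,
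$$\Big\|\sum_ix_ia_i\Big\|_1\ge\frac{ck}{\sqrt d}\,\|x\|_1\qquad\text{for all }x\in\mathbb R^q.\tag{10}$$
Summing (10) over $u$ counts every edge twice and every member $k$ times, and gives the lemma.

To prove (10) we compare a lower bound on the mean with a Rademacher average, as in Mendelson (2015). On $\mathbb R^q$ consider the dual pair of norms
$$\|g\|_\circ=\max\{\|g\|_\infty,\sqrt p\,\|g\|_2\},\qquad\|x\|_\star=\max_{\|g\|_\circ\le1}\langle x,g\rangle .$$
Taking $g=\operatorname{sign}(x)/\sqrt{2d}$ shows that $\|x\|_\star\ge\|x\|_1/\sqrt{2d}$.

Let $X$ be an $(n-1)\times q$ matrix of independent Bernoulli($p$) entries, with rows $X_v$. Couple its $i$th column with $a_i$ so that one support contains the other. Their $\ell_1$ distance is then $|h_i|$, where $h_i=\sum_v(X_{vi}-p)$. Consequently
$$\Big\|\sum_ix_ia_i\Big\|_1\ge\|Xx\|_1-\|h\|_\circ\|x\|_\star.\tag{11}$$

We first bound the mean of $\|Xx\|_1$. Let $Z_i$ be independent Bernoulli variables with mean $2p(1-p)\in[p,2p]$. Symmetrization and Khintchine's inequality give
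$$\mathbb E|\langle X_v,x\rangle|\ge c\,\mathbb E\Big(\sum_ix_i^2Z_i\Big)^{1/2}.$$
For any $g$ with $\|g\|_\circ\le1$, the Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\Big(\sum_ix_i^2Z_i\Big)^{1/2}\ge\sum_i|x_ig_i|\ \mathbb E\frac{Z_i}{(1+\sum_{l\ne i}g_l^2Z_l)^{1/2}}\ge\frac p{\sqrt3}\sum_i|x_ig_i| .$$
Therefore
$$\mathbb E\|Xx\|_1\ge ck\|x\|_\star.\tag{12}$$

We next bound the fluctuations. Let $r=\lceil L\rceil$, and let $\varepsilon_v$ be independent random signs. The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$\Big\|\sup_{\|x\|_\star\le1}\big|\|Xx\|_1-\mathbb E\|Xx\|_1\big|\Big\|_{L^r}\le4\,\Big\|\,\big\|\textstyle\sum_v\varepsilon_vX_v\big\|_\circ\Big\|_{L^r}.\tag{13}$$

Fix any signs and put $\bar g_i=\sum_v\varepsilon_v(X_{vi}-p)$. These variables are independent and centered, with variance at most $k$. Since $L=o(k)$, Bernstein's inequality gives $\|\bar g_i\|_{L^{2r}}\le C\sqrt{kL}$. As $q\le n$, the same bound holds for $\max_i|\bar g_i|$, with another constant. The Marcinkiewicz–Zygmund inequality gives
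$$\Big\|p\sum_i\bar g_i^2\Big\|_{L^r}\le pqk+Cp\sqrt{rq}\,kL\le2dk+o(1).$$
Hence $\|\bar g\|_\circ$ has $L^r$ norm at most $C\sqrt{k(d+L)}=o(k)$. Taking all signs positive gives the same bound for $\|h\|_\circ$.

For random signs, $\sum_v\varepsilon_vX_v-\bar g=p(\sum_v\varepsilon_v)\mathbf 1$. The $\circ$-norm of this vector has $L^r$ norm at most $Cp\sqrt{drn}=o(1)$. So the right side of (13) is $o(k)$.

A random variable exceeds $e^3$ times its $L^r$ norm with probability at most $n^{-3}$. Thus (11)–(13) give $\|\sum_ix_ia_i\|_1\ge(ck-o(k))\|x\|_\star$ for all $x$, with probability $1-O(n^{-3})$. This proves (10). ∎

*Proof of Theorem 1(3).* By Lemma 9, Proposition 6(a) and $\ell_1$–$\ell_\infty$ duality, there is $w'\in\mathbb R^M$ with $w'(\sigma)=m\theta-w^1(\sigma)$ for all $\sigma\in T$ and
$$\|w'\|_\infty\le\frac{C\sqrt{1+d}}m\,\sqrt k\,L\le C\Lambda\sqrt{\frac{1+d}k}=o(\Lambda).$$
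This vector changes the value of any clique by $o(kL)$. It changes the difference between the values of $\tau$ and $\sigma$ by at most $2|\tau\setminus\sigma|m_1\|w'\|_\infty=o(|\tau\setminus\sigma|L)$. By Proposition 6(b), the vector $w^1+w'$ therefore has value $m\theta$ on $T$ and at most $m\theta-L/10$ on every other clique.

Add the constant $\|w^1+w'\|_\infty$ to every entry. We obtain $w\ge0$ with $\|w\|_1=o(ML)$, and a number $W$, such that
$$w(\sigma)=W\quad(\sigma\in T),\qquad0\le w(\tau)\le W-L/10\quad(\tau\notin T).$$

Let $\hat x$ solve $\mathcal P_{1,\delta}$ and put $h=\hat x-x_0$. Since $x_0$ is feasible, $\|\hat x\|_1\le\|x_0\|_1$ and $\|Ah\|_\infty\le2\delta$. Also
$$\langle w,A\hat x\rangle\le W\|\hat x\|_1-\frac L{10}\|h_{T^c}\|_1\le\langle w,Ax_0\rangle-\frac L{10}\|h_{T^c}\|_1 .$$
Hence $\|h_{T^c}\|_1\le20\delta\|w\|_1/L\le M\delta/2$ for large $n$. It follows that
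$$\|A_Th_T\|_1\le2M\delta+m\|h_{T^c}\|_1\le mM\delta ,$$
and Lemma 9 gives $\|h_T\|_1\le C\sqrt{1+d}\,M\delta$. Since $1+d=o(k)$, we conclude that $\|h\|_1\le\sqrt k\,M\delta$. The case $\delta=0$ is exact recovery. ∎

## 5 Conclusions

The capacity of Radon basis pursuit on random networks is set by the derivative of the Poisson entropy. Once the cliques are much larger than $\log n$, the fixed and highly coherent clique dictionary recovers asymptotically as many positive components as a Gaussian dictionary of the same dimensions. In this sense, the analogy between clique detection and compressed sensing holds down to the leading constant.

The result has three limits. It concerns positive weights and subpolynomial clique sizes. For $j\ge3$ and $k^{j-1}\gg\log n$ we prove the threshold only for approximate recovery, because our correction of the certificate does not cover that range. Finally, the theorem describes the solutions of a linear program with $\binom nk$ variables, and makes no claim about the time needed to compute them. It remains open how much of this capacity a polynomial-time column generation method can attain.
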